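# Inapproximability of Influence Maximization Based on Dynamic Personal Perception via a Single Path

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In *Influence Maximization based on Dynamic Personal Perception (IMDPP)*, several items spread through a social network, and adopting one item can change a user's preference for another. Teng et al. proved that IMDPP is NP-hard to approximate within $O(1/|V|^{1-\epsilon})$, where $V$ is the set of users, even with one promotion, only complementary items, and no extra adoptions. We give a short proof of this theorem. It uses two items and one directed path, on which the first item opens gates for the second. Its only external ingredient is the NP-completeness of Set Cover. Repeating the gates along the path gives the same bound when all seeds have equal cost.

***Index Terms*—** influence maximization, complementary items, dynamic preferences, inapproximability

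## I. Introduction

*Influence maximization* (IM) [1] asks which users of a social network should receive an item first so that word of mouth carries it as far as possible. When several related items are marketed together, their cascades interact. For example, a user may ignore a friend's recommendation of a game, yet follow the same recommendation once she owns the console. Teng et al. [2] formulated IMDPP to model such effects, using a knowledge graph (KG) to describe how each user relates items to one another.

Their main theorem [2, Theorem 1] states that IMDPP is inapproximable within $O(1/|V|^{1-\epsilon})$ unless $P=NP$. The proof reduces from Set Cover. For a ground set $U$, it uses $|U|+1$ items, $|U|^c$ copies of a checking path for a large constant $c$, delay paths of lengths $1,3,\ldots,2|U|-1$, and a further path joining the copies. Each element is checked with its own item, and the arrival times of these items must interleave correctly.

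A reduction of this kind faces three challenges, and a single path resolves all of them.

(i) *Testing every element.* We place one gate per element on the path. Item $x$ (the console) opens a gate, and item $y$ (the game) reaches the end only if all gates are open.

(ii) *Separating the tests.* An open gate must not open the next one. We put a user who refuses $x$ between consecutive gates, so the same two items serve for all elements. Gates open simultaneously, and no arrival times need to be interleaved.

(iii) *Amplifying the gap.* We continue the path beyond the last gate.

Our contributions are as follows.

- We give a short, self-contained proof of the theorem under all of its original restrictions. The hard instances have only two items, which are equally important.
- We extend the bound to unit seeding costs, where the budget only limits the number of seeds.

## II. Related Work

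Kempe et al. [1] proved that IM under general threshold models is NP-hard to approximate within a factor of $|V|^{1-\epsilon}$. They attach to a Set Cover instance a large audience that becomes active only when all elements are covered. Both [2] and this paper follow that plan. Hung et al. [3] obtained an analogous bound for multiple items from 3-SAT, and Schoenebeck and Tao [4] obtained one for hierarchical networks. These models have thresholds or hyperedges that let a node wait for many neighbors at once. By contrast, a user in IMDPP responds to individual offers, so the conjunction has to be built from changing preferences.

Lu et al. [5] studied the diffusion of two complementary items, and their NP-hardness proof already lets one item be acceptable only to adopters of the other. Lin et al. [6] observed that making several users on a path more receptive has a supermodular effect. Testing the elements of a Set Cover instance in series is also familiar from minimum-label path problems (see, e.g., [7]).

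The closest work is the original proof [2], which is the only earlier proof of the theorem known to us. From it we keep the set and element users, the checking of elements along a path, the prohibitive costs, and the preferences that jump from 0 to 1 after one adoption. The new step is to put the element users directly on the path, separated by users who block $x$. The same paper also analyzes an algorithm, Dysim, whose ratio depends on positive lower bounds on the probabilities. That is a separate result, which we neither use nor reprove.

## III. Problem Formulation

The model of [2] has a directed social network $G_{\text{SN}}=(V,E)$, an item set $I$, and four factors.

1. *Relevance measurement.* A KG and personally weighted meta-graphs give each user a personal item network of complementary and substitutable relationships.
2. *Preference estimation.* The preference $P_{\text{pref}}(u,x,\zeta)$ of user $u$ for item $x$ after step $\zeta$ is updated from her adopted items and her personal item network.
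3. *Influence learning.* Each arc $(u',u)$ has a strength $P_{\text{act}}(u',u,\zeta)$.
4. *Item associations.* An offer of one item may cause an extra adoption of another, with probability $P_{\text{ext}}$.

As in the hardness proof of [2], an instance specifies the initial preferences and how they respond to adoptions. We use only the type of response used there: adopting one item raises the preference for a complementary item from 0 to 1.

We need the *diffusion process* only for a single promotion ($T=1$) with $P_{\text{ext}}\equiv0$. A seed group is then a set $S\subseteq V\times I$, and for each $(u,x)\in S$, user $u$ adopts $x$ at step 0. At step $\zeta\ge1$, every user $u'$ who newly adopted an item $x$ at step $\zeta-1$ offers it to each out-neighbor $u$ who does not have it. The offer succeeds with probability
$$P_{\text{act}}(u',u,\zeta-1)\cdot P_{\text{pref}}(u,x,\zeta-1).$$
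The process ends after a step without new adoptions.

**Definition 1 (Influence spread [2]).** Given an importance $w_x\ge0$ for each item, the spread of $S$ is $\sigma(S)=\sum_{x\in I}w_x\,n_x(S)$, where $n_x(S)$ is the expected number of users who adopt $x$.

**Definition 2 (IMDPP with one promotion [2]).** Given the above data, costs $c_{u,x}$, and a budget $b$, a seed group $S$ is *feasible* if $\sum_{(u,x)\in S}c_{u,x}\le b$. The goal is to find a feasible $S$ with the largest spread. We denote this spread by $\mathrm{OPT}$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and an integer $D\ge1$. Unless $P=NP$, no polynomial-time algorithm for IMDPP always returns a feasible $S$ with*
$$\sigma(S)\ \ge\ \frac{\mathrm{OPT}}{D\,|V|^{1-\epsilon}}. \tag{1}$$
*This holds even with $T=1$, $P_{\text{ext}}\equiv0$, only the complementary relationship, and two items of importance 1.*

*Proof.* We reduce from Set Cover, which is NP-complete [8]: given a family $\mathcal F$ of subsets of $U=\{1,\ldots,n\}$ and a positive integer $k\le|\mathcal F|$, decide whether at most $k$ members of $\mathcal F$ cover $U$. Let
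$$B=|\mathcal F|+3n,\qquad L=(3DB)^{\lceil1/\epsilon\rceil}.$$
We build an instance with $\mathrm{OPT}\ge L$ if such a cover exists, and $\mathrm{OPT}\le B$ otherwise.

*Network.* Take a directed path $v_0\to v_1\to\cdots\to v_{L-1}$. For each $i\in U$, call $v_{2i}$ the *gate* of $i$. For each $F\in\mathcal F$, add a user $u_F$ with arcs to the gates of the elements of $F$ (Fig. 1). Then $|V|=L+|\mathcal F|\le2L$, which is polynomial in the input size.

```
              +--- u_F ---+  +--- u_H ---+
              |           |  |           |
              v           v  v           v
v0 -> v1 -> [v2] -> v3 -> [v4] -> v5 -> [v6] -> v7 -> ... -> v(L-1)
```
*Fig. 1. The network for $U=\{1,2,3\}$, $F=\{1,2\}$, and $H=\{2,3\}$. Gates are in brackets.*

*Parameters.* There are two complementary items $x$ and $y$ of importance 1, and $P_{\text{act}}\equiv1$. Every preference is 1 (the user *accepts* the item) or 0 (she *refuses* it), as follows.

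- A gate always accepts $x$. She accepts $y$ if and only if she has adopted $x$ at an earlier step.
- Every other user always refuses $x$ and always accepts $y$.

The budget is $k$. Each seed $(u_F,x)$ costs 1, the seed $(v_0,y)$ costs 0, and every other seed costs $k+1$.

*Diffusion.* A seed group is feasible exactly when it consists of the seeds $(u_F,x)$ for $F$ in a subfamily $\mathcal C$ of at most $k$ sets, possibly together with $(v_0,y)$. At step 1, item $x$ is adopted by precisely the gates of the elements covered by $\mathcal C$. It goes no further, because no gate has an arc to another gate. From step 2 on, the users who refuse $y$ are therefore precisely the gates of the uncovered elements. Item $y$, if seeded, moves down the path until it is refused, and it meets no gate before step 2.

*Gap.* If at most $k$ sets cover $U$, take them as $\mathcal C$ and include the seed $(v_0,y)$. The whole path adopts $y$, so $\mathrm{OPT}\ge L$. Otherwise, every feasible seed group leaves some element uncovered, so only $v_0,\ldots,v_{2n-1}$ can adopt $y$. At most $|\mathcal F|+n$ users adopt $x$, and hence $\mathrm{OPT}\le B$.

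When a cover of at most $k$ sets exists, an algorithm satisfying (1) returns $S$ with
$$\sigma(S)\ \ge\ \frac{L}{D(2L)^{1-\epsilon}}\ \ge\ \frac{L^{\epsilon}}{2D}\ \ge\ \frac{3B}{2}\ >\ B. \tag{2}$$
When none exists, it returns $S$ with $\sigma(S)\le B$. The diffusion is deterministic, so one simulation computes $\sigma(S)$ and decides Set Cover in polynomial time. ∎

**Example 1.** In Fig. 1, seed $y$ at $v_0$ and $x$ at $u_F$. Then $u_F,v_2,v_4$ adopt $x$, and $v_0,\ldots,v_5$ adopt $y$. The gate $v_6$ refuses $y$, so the spread is 9. Adding the seed $(u_H,x)$ completes the cover and raises the spread to $L+5$. ∎

The exponent in Theorem 1 is best possible for two items of importance 1. Any single affordable seed has spread at least 1, while $\mathrm{OPT}\le2|V|$.

## IV. Extension to Unit Costs

Like the original reduction, the proof above excludes unwanted seeds by making them too expensive. This can be avoided by repeating the gates and counting only one item in the objective. The latter is also done in [2].

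**Theorem 2.** *Theorem 1 remains true when every seed costs 1 and the two items have importance 0 and 1, respectively.*

*Proof.* Let $B=|\mathcal F|+4n(k+1)$, and define $L$ from $B$ as before. Now every path user $v_{2j}$ with $j\ge1$ is a gate, belonging to the element $i\in U$ with $i\equiv j\pmod n$. Each $u_F$ has arcs to all gates of its elements. Keep the same preference rules, and set $w_x=0$, $w_y=1$, and $b=k+1$.

If at most $k$ sets cover $U$, seed $x$ at their users and $y$ at $v_0$. Every gate adopts $x$ at step 1, so the whole path adopts $y$ and $\mathrm{OPT}\ge L$.

Suppose that no such cover exists, and let $S$ be feasible. We may assume that $S$ seeds $y$ somewhere, since otherwise $\sigma(S)=0$. Then $S$ has at most $k$ seeds of $x$, so some element $i$ lies in no set $F$ with $(u_F,x)\in S$. Cut the path immediately before each gate of $i$, which gives blocks of at most $2n$ users. Call a block *clean* if neither it nor the preceding block, if there is one, contains a seeded user. Item $y$ cannot enter a clean block by either type of incoming arc.

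- *An arc from some $u_F$.* This user has no incoming arcs, so she makes offers only at step 1. At that step, every unseeded gate refuses $y$.
- *The arc from the preceding block.* It ends at an unseeded gate of $i$. This gate never adopts $x$, because her predecessor is an unseeded non-gate and no $u_F$ pointing to her is seeded with $x$. She therefore always refuses $y$.

At most $2(k+1)$ blocks are not clean, so $\sigma(S)\le|\mathcal F|+2n\cdot2(k+1)=B$. Inequality (2) now completes the reduction as before. ∎

## V. Detailed Derivation for the Dynamics

The proofs state the preferences directly, as does the proof in [2]. For completeness, we give a KG and an update rule that produce them.

The KG has two item nodes, $x$ and $y$, which support one common feature node. There is one complementary meta-graph, matching two items with a common feature, and it gives $x$ and $y$ relevance 1. There is no substitutable meta-graph. User $u$ puts a fixed weight $W(u)$ on the meta-graph, equal to 1 for gates and 0 for all other users. Her personal relevance is thus $r^{\mathtt C}(u,x,y)=r^{\mathtt C}(u,y,x)=W(u)$.

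Her initial preferences are $q(u,x)=W(u)$ and $q(u,y)=1-W(u)$. Let $A(u,\zeta)$ be the set of items she has adopted by the end of step $\zeta$. For an item $z\notin A(u,\zeta)$, set
$$P_{\text{pref}}(u,z,\zeta)=\min\Big\{1,\ q(u,z)+\sum_{a\in A(u,\zeta)}r^{\mathtt C}(u,a,z)\Big\}.$$
A gate then has preference 1 for $x$, and her preference for $y$ changes from 0 to 1 when she adopts $x$. Every other user keeps preference 0 for $x$ and 1 for $y$. These are the rules of Section III.

## VI. Conclusion

We have proved the $O(1/|V|^{1-\epsilon})$ inapproximability of IMDPP with two items and a single path, and extended it to unit seeding costs. In both constructions, the network is acyclic, the diffusion is deterministic, and the personal item networks and influence strengths never change. The full hardness already arises when adopting one item makes some users accept a second.
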